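# EXPONENTIAL LOWER BOUNDS FOR COLUMN GENERATION ON THE MULTI-ITEM CAPACITATED LOT-SIZING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Column generation is the classical way to compute the Lagrangian bound of the multi-item capacitated lot-sizing problem, and Chen and Thizy found it faster than subgradient optimization on most of their test problems. We show that in the worst case the order is reversed by an exponential margin. For all integers $n\ge1$ and $\rho\ge2$ we construct an instance with $O(n)$ items and periods, constant capacity, and integer data polynomial in $n$ and $\rho$. For $2^n$ iterations, both the master value and the best lower bound miss the Lagrangian value by a factor of at least $\rho$. We assume exact pricing and the usual start from the uncapacitated plans, with a large penalty on excess production. The procedure may keep all columns or delete unused ones, and may break ties in any way. It may also apply Wentges smoothing, with weight at least $1/\rho$ on the master's prices. Subgradient optimization approximates the same instances in polynomially many iterations. With $O(n^3)$ periods, all costs can be made time-invariant. For general data, and without deletion or smoothing, we show that the worst-case number of iterations for $I$ items and $T$ periods is $I\cdot2^{\Theta(T)}$.

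## 1. Introduction

In the multi-item capacitated lot-sizing problem, several products share one resource over a finite horizon. Known demands must be met on time at least total cost of set-ups, production and inventory. Once the resource is given a price in each period, the problem separates into single-item problems that dynamic programming solves quickly [16]. The best bound obtainable in this way is the value of Manne's linear program [12]. Since the work of Dzielinski and Gomory [4] and Lasdon and Terjung [11], it has commonly been computed by column generation.

Chen and Thizy [1] compared this method with subgradient optimization [7] and with the simplex method on the shortest path formulation [5]. Column generation was usually the fastest, and its number of iterations hardly grew with the number of items. We ask how far these observations can be turned into guarantees. There is some reason for hope. The bound is the value of a linear program of polynomial size, the columns have a very simple structure, and practical data are small numbers that vary little over time.

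Earlier lower bounds do not settle the question.

- Column generation is the dual form of Kelley's cutting-plane method [8], for which an exponential example due to Nemirovski is well known (see [14, section 3.3.2]). That example is not polyhedral, and it depends on a bad choice among many optimal solutions of the master. Dadush et al. [2] point out the lack of general quantitative guarantees for the method.
- Klein and Young [10] bound from below the number of iterations of a broad class of Dantzig–Wolfe methods for packing and covering. Their bound is polynomial.
- Zhang and Sandholm [18] give exponential bounds for the related double oracle algorithm. Those that hold under every tie-breaking rule concern stochastic games. For tree-form games they need adversarial tie-breaking.
- For lot-sizing, Dey and Shah [3] prove an exponential bound on the size of branch-and-bound trees. It does not concern the effort of solving a relaxation.

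Our main result, theorem 1, shows that small data, constant capacity and time-invariant costs do not secure even a rough approximation in polynomially many iterations. It covers the implementation preferred in [1], with a large penalty on excess production. It also covers the smoothing of Wentges [17], a standard remedy for slow convergence [15], as long as the weight on the master's prices is bounded away from zero. We know of no published superpolynomial bound for column generation on this problem, with or without smoothing. The idea of making an algorithm count in binary comes from the study of the simplex method [9,6]. The new difficulties are that the master may remember every column and is fully reoptimized, and that the columns must be optimal production plans.

Section 2 defines the procedure. Section 3 describes an item whose optimal plans encode binary numbers. Section 4 proves the main theorem, and section 5 contrasts it with subgradient optimization. Section 6 determines the joint effect of the numbers of items and periods.

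## 2. The relaxation and the procedure

There are $I$ items and $T$ periods. In period $t$, item $i$ has demand $d_{it}$, set-up cost $s_{it}$, unit production cost $p_{it}$ and unit holding cost $h_{it}$, all non-negative. Each unit produced in period $t$ uses one unit of the capacity $c_t$. Initial and final inventories are zero, and backlogs are not allowed.

A *plan* for item $i$ is a production vector $x$ that meets its demands and produces only in periods that begin with no inventory. Each lot of a plan therefore covers a group of consecutive demands. Let $\gamma_i(x)$ be the cost of the plan. Given prices $u\ge0$, its *priced cost* is $\gamma_i(x)+u\cdot x$. By [16], the Lagrangian relaxation of the capacity constraints has value

$$v=\max_{u\ge0}L(u),\qquad L(u)=\sum_{i=1}^I\min_{\text{plans }x}\bigl(\gamma_i(x)+u\cdot x\bigr)-u\cdot c. \tag{1}$$

This is $v(P_3)$ in the notation of [1]. We write $u_t$ or $u(t)$ as convenient.

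A *schedule* $S$ selects one plan for each item. Its slack in a period is the capacity minus the total production, and may be negative. For every schedule, and every convex combination of schedules,

$$L(u)\le\operatorname{cost}(S)-\sum_t u_t\operatorname{slack}_t(S). \tag{2}$$

Given a set $C_i$ of plans for each item, the *master* is

$$\min\ \sum_i\sum_{x\in C_i}\gamma_i(x)\theta_{ix}+M\sum_t o_t \tag{3}$$

$$\text{subject to}\quad\sum_i\sum_{x\in C_i}x_t\theta_{ix}-o_t\le c_t\quad\text{for all }t,\qquad\sum_{x\in C_i}\theta_{ix}=1\quad\text{for all }i,\qquad\theta,o\ge0,$$

where $o_t$ is a surplus variable and $M$ is its penalty. A dual solution consists of prices $0\le u_t\le M$ and numbers $\pi_i$. The reduced cost of a plan of item $i$ is its priced cost minus $\pi_i$.

The procedure $\mathrm{CG}(M,\rho)$ starts with one optimal plan per item at zero prices, and with the centre $\hat u=0$. An iteration has four steps.

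1. Solve the master, obtaining any optimal weights $\theta$ and any optimal prices $u$.
2. Delete any set of plans of weight zero.
3. Choose any $\lambda\in[1/\rho,1]$ and put $\tilde u=\lambda u+(1-\lambda)\hat u$. For each item, find a plan of least priced cost at $\tilde u$. Add it if its reduced cost in the master is negative. Otherwise adding it is optional.
4. If $L(\tilde u)>L(\hat u)$, replace $\hat u$ by $\tilde u$. Stop if $L(\hat u)$ equals the master value found in step 1.

Thus $L(\hat u)$ is the best lower bound found so far. Taking $\lambda=1$ gives ordinary column generation, and $\lambda<1$ gives Wentges smoothing. The implementation preferred in [1, section 6.2] takes $\lambda=1$ and deletes all nonbasic columns.

## 3. A counting item

Fix $n\ge1$ and put

$$D=8n+1,\qquad g=nD,\qquad s=D(D-1)-1.$$

Note that $8g=D(D-1)=s+1$. Define the periods

$$B_l=(8l-4)g,\qquad A_l=B_l-1,\qquad E_l=B_l+(D-1)^2=A_{l+1}-(D-2).$$

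The *counting item* has set-up cost $s$, holding cost 1 and no production cost. For $l=1,\dots,n$ it has a *large* demand $D$ in period $B_l$ and a *small* demand 1 in period $E_l$. It has a last large demand $D$ in period $A_{n+1}$.

The next lemma shows that the size of the lot in $B_l$ reveals whether some later period $B_j$ is cheap.

**LEMMA 1**

For each $Z\subseteq\{1,\dots,n\}$ there is a plan $x^Z$, producing only in periods $A_l$, $B_l$, $E_l$, with the following properties.

(a) It is the only optimal plan for any prices $u\ge0$ that vanish in all $A_l$ and $E_l$ and satisfy $u(B_l)<1/D$ for $l\in Z$ and $u(B_l)>1$ for $l\notin Z$.

(b) In period $B_l$ it produces $0$ if $l\notin Z$, $D$ if $l=\max Z$, and $D+1$ otherwise.

(c) Its cost $\gamma(Z)$ satisfies $0\le\gamma(\emptyset)-\gamma(Z)\le n(D+1)$.

*Proof*

Take prices as in (a). For each demand, exactly one period minimizes price plus holding cost. Call it the *home* of the demand. The home of the $l$th small demand is $E_l$. The home of the $l$th large demand is $B_l$ if $l\in Z$, and $A_l$ otherwise. An optimal plan makes each lot in the home of its first demand.

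No optimal lot covers three or more demands. If it began with the small demand in $E_l$, a new set-up in $E_{l+1}$ would save at least $(s+1)-s>0$. If it began with the $l$th large demand, a new set-up in $A_{l+1}$ would save at least $Ds-s>0$.

An optimal plan is therefore a matching on the path formed by the $2n+1$ demands. Compared with two separate lots, a matched pair saves the following amount.

| Pair | Condition | Saving |
|---|---|---|
| large $l$, small $l$ | $l\in Z$ | $D-2-u(B_l)$ |
| large $l$, small $l$ | $l\notin Z$ | $D-3$ |
| small $l$, large $l+1$ | $l+1\in Z$ | $Du(B_{l+1})-1<0$ |
| small $l$, large $l+1$ | $l+1\notin Z$ | $D-1$ |

Pairs of the third kind are never used. Removing them cuts the path into pieces. Every piece begins with a large demand, and every large demand with index in $Z$ begins a piece.

A piece other than the last has $2m$ demands for some $m\le n$. Its perfect matching saves at least $m(D-3)$. Any other matching saves at most $(m-1)(D-1)$, which is smaller because $D-1>2m$.

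The last piece has $2m+1$ demands for some $m$, so a matching on it has at most $m$ pairs. The only best one consists of the $m$ pairs of the fourth kind, and it leaves the first demand alone. This proves (a) and (b).

For (c), take price zero in $B_l$ for $l\in Z$. Neither $x^Z$ nor $x^\emptyset$ then pays any price, so $\gamma(Z)\le\gamma(\emptyset)$. Conversely, moving each lot of $x^Z$ from $B_l$ to $A_l$ costs at most $n(D+1)$ in total. The resulting plan avoids every $B_l$, and so costs at least $\gamma(\emptyset)$. □

For $0\le k<2^n$, write $k=\sum_l k_l2^{n-l}$ in binary and let $Z_k=\{l:k_l=0\}$. For $j\notin Z_k$, let $k[j]$ be the number with digits $k_1,\dots,k_{j-1},0,1,\dots,1$.

**LEMMA 2**

(a) $k[j]<k$, and $Z_{k[j]}=\{l\in Z_k:l<j\}\cup\{j\}$.

(b) If $k'<k$ is not one of the numbers $k[j]$, then some $j\in Z_{k'}\setminus Z_k$ satisfies $j<\max Z_{k'}$.

(c) If $k+1<2^n$, each number $(k+1)[j]$ equals $k$ or $k[j]$.

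*Proof*

Part (a) is immediate. For (b), let $j$ be the first digit in which $k'$ and $k$ differ. Then $j\in Z_{k'}\setminus Z_k$, and $j=\max Z_{k'}$ would give $k'=k[j]$. For (c), let $j_0=\max Z_k$. The number $k+1$ agrees with $k$ before $j_0$, has a one at $j_0$, and has zeros afterwards. Hence $(k+1)[j_0]=k$, and $(k+1)[j]=k[j]$ for $j<j_0$. □

## 4. Effect of the number of periods

**THEOREM 1**

For all integers $n\ge1$ and $\rho\ge2$ there is a feasible instance with $2n+3$ items and the following properties.

(a) The capacity is constant, there are no production costs, and the set-up costs are time-invariant. All data are integers of size $O(\rho^4n^9)$.

(b) Let $M>2\rho^3(8n+1)^3$. Every run of $\mathrm{CG}(M,\rho)$ takes more than $2^n$ iterations. In each of the first $2^n$, the master value exceeds $\rho v$ and the best lower bound is at most $v/\rho$, where $v>0$.

The instance can be chosen with $T=10n+8$. Alternatively, it can be chosen with $T=O(n^3)$ and time-invariant holding costs.

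The proof occupies sections 4.1 to 4.4. We arrange that the capacity left to the counting item in $B_l$ decreases geometrically with $l$. The use of $x^Z$ is then limited by the last period $B_j$ in which it produces, and that period receives a high price. The price is set by a lot of size $D$, so it overcharges all older plans that make $D+1$ there. These plans become useless, and the prices of the later periods $B_l$ return to zero. This is the carry of a binary counter.

### 4.1. THE INSTANCE

We first use rational data, time-invariant costs and the horizon $T=A_{n+1}$. Put

$$K=D^3,\qquad R=2\rho^2K,\qquad\eta=\frac1{7200\,ngR},\qquad V_i=(4i+2)g\quad(i=0,\dots,2n).$$

The hypothesis on $M$ reads $M>\rho R$. The following periods are called *scarce* and are given a *net capacity*.

| Period | $1$ | $2$ | $5$ | $V_0$ | $V_1,\dots,V_{2n-1}$ | $B_1,\dots,B_n$ |
|---|---|---|---|---|---|---|
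| Net capacity | $R+3$ | $R-\rho K$ | $2$ | $3\eta$ | $7\eta$ | $9\eta/2$ |

These periods are distinct. No $A_l$, no $E_l$ and no odd multiple of $g$ is scarce. Every period has capacity $2R$. There are four kinds of item.

**The filler.** It has no set-up cost and has holding cost $2R$. Its demand in a scarce period is $2R$ minus the net capacity, and it has no other demand. When all prices are at most $R$, its only optimal plan is lot-for-lot. That plan leaves exactly the net capacities to the other items. Their total demand is below $2R-1$, so it also leaves every non-scarce period slack.

**The counter.** This is the counting item with an additional demand $R$ in period 2. An optimal lot never covers both this demand and the next one, since a set-up in $A_1$ would save at least $D(A_1-2)-s>0$. Under the prices of lemma 1(a), an optimal plan is thus $x^Z$ preceded by a lot of size $R$. That lot is made in period 2 if $u_2<u_1+1$, and in period 1 if $u_2>u_1+1$. We name two types of plan:

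- *plan $k$* uses period 2 and $x^{Z_k}$, at cost $s+\gamma(Z_k)$;
- the *fallback* uses period 1 and $x^\emptyset$, at cost $s+R+\gamma(\emptyset)$.

**The ballast.** This item will keep the centre at zero. It has demands $2,2,3$ in periods $1,3,5$, set-up cost 7 and holding cost 1. Its plan $X$ makes 4 units in period 1 and 3 units in period 5, at cost 18. Its plan $Y$ makes 2 units in period 1 and 5 units in period 3, at cost 20. The other plans with two lots cost 21 and 25, a single lot costs 23, and three lots cost at least 21. Every plan makes at least 2 units in period 1.

**The links $i=1,\dots,2n$.** These items create geometrically decreasing capacities out of small data. Link $i$ has demands $4\eta,5\eta,4\eta,5\eta,4\eta,5\eta$ in the six periods $(4i-3)g,(4i-2)g,\dots,(4i+2)g$. Its holding cost is $100R$ and its set-up cost is $(700g-9)R\eta$.

- Its plan $X$ makes $4\eta,9\eta,9\eta,5\eta$ in periods $(4i-3)g,\ V_{i-1},\ 4ig,\ V_i$.
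- Its plan $Y$ makes $9\eta$ in each of the periods $(4i-3)g,\ (4i-1)g,\ (4i+1)g$, none of which is scarce.

Note that $4ig=B_l$ when $i=2l-1$, and that $4ig$ is not scarce when $i$ is even.

**LEMMA 3**

For a link, $X$ costs $9R\eta$ less than $Y$, and every other plan costs more than $Y$.

*Proof*

First raise the set-up cost to $700gR\eta$, and measure costs in units of $100gR\eta$. An optimal plan makes each lot in the period of its first demand. No optimal lot covers three or more demands, because a set-up at the third saves at least $2\cdot4-7>0$. The five pairs of adjacent demands save $2,3,2,3,2$. The best matchings save 6, and they are exactly $X$ and $Y$.

All plan costs are now multiples of $100R\eta$, so any other plan costs at least $100R\eta$ more. Restoring the set-up cost lowers the cost of $X$ by $36R\eta$, that of $Y$ by $27R\eta$, and that of any plan by at most $54R\eta$. □

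### 4.2. THE LAGRANGIAN VALUE

Let $S_2$ be the schedule that uses plan $2^n-1$ for the counter, $Y$ for the ballast and the links, and lot-for-lot for the filler. Since $Z_{2^n-1}=\emptyset$, the counter costs at most $(2n+2)s+nD$. Each link costs less than $3600gR\eta=1/(2n)$. Therefore

$$\operatorname{cost}(S_2)\le(2n+3)D^2+21\le K-1.$$

The schedule $S_2$ overloads only period 2, by $\rho K$. It has slack $R+1$ in period 1.

Let $S_1$ be the same schedule with the fallback for the counter. It costs $R$ more than $S_2$. Its slack is at least $\eta$ in every period and equals $R-\rho K$ in period 2. In particular, the instance is feasible.

The combination that gives weight $\rho K/R$ to $S_1$ and the remaining weight to $S_2$ respects all capacities. By (2), $v\le(\rho+1)K$. Next put price 1 on period 2 and price 0 elsewhere. The counter and the filler then pay at least 1 for each unit demanded in period 2, and these demands exceed the capacity by $\rho K$. We obtain

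$$\rho K\le v\le(\rho+1)K,\qquad0\le L(0)\le K\le v/\rho,\qquad R-1>\rho v. \tag{4}$$

It remains to show that for $2^n$ iterations the centre stays at zero and the master value is at least $R-1$.

### 4.3. THE FIRST ITERATION

The initial plans are plan 0 for the counter, $X$ for the ballast and the links, and lot-for-lot for the filler. They overload every scarce period except period 1, and they leave all other periods slack. The master's prices are therefore $M$ in the overloaded periods and zero elsewhere. Its value is at least $M\rho K>R$.

The prices $\tilde u=\lambda u$ exceed $R$ in the overloaded periods. The only optimal plan of the counter is then the fallback. The only optimal plan of the ballast and of each link is $Y$. The same is true at $u$, so these plans have negative reduced cost and are added. The filler may also add a plan. No initial plan can be deleted, because each has weight one.

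Applying (2) to $S_1$ gives $L(\tilde u)\le K+R-R(R-\rho K)<0$. The centre stays at zero.

### 4.4. THE FOLLOWING ITERATIONS

For $1\le k<2^n$, say that the procedure is in *state $k$* if $\hat u=0$ and the master contains:

- for the counter, the fallback, the plans $k[j]$ for all $j\notin Z_k$, possibly other plans $k'<k$, and nothing else;
- for the ballast and each link, exactly $X$ and $Y$;
- for the filler, lot-for-lot and possibly other plans.

The first iteration ends in state 1.

**LEMMA 4**

In state $k$, the master has unique optimal weights and prices, and its value exceeds $R-1$. The iteration leaves the centre at zero. If $k+1<2^n$, it ends in state $k+1$.

*Proof*

We exhibit a strictly complementary pair of solutions.

*Weights.* Give the filler's lot-for-lot plan weight one. For link $i$, give $X$ the weight

$$\theta_i=\tfrac12-\tfrac16\left(-\tfrac59\right)^{i-1}$$

and give $Y$ the rest. Since $9\theta_1=3$ and $5\theta_i+9\theta_{i+1}=7$, the periods $V_0,\dots,V_{2n-1}$ are exactly filled. The capacity left in $B_l$ is

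$$r_l=\tfrac92\eta-9\eta\theta_{2l-1}=\tfrac32\eta\left(\tfrac{25}{81}\right)^{l-1}.$$

For each $j\notin Z_k$, give plan $k[j]$ the weight $r_j/D$. The sum $\Theta$ of these weights is below $3\eta/D$, so $R\Theta<1/3$. Give the fallback the weight $1-\Theta$.

By lemmas 1(b) and 2(a), a period $B_j$ with $j\notin Z_k$ is used by just one of these plans, namely $k[j]$. It is exactly filled. A period $B_l$ with $l\in Z_k$ is slack, since the counter uses at most

$$\frac{D+1}{D}\sum_{j>l}r_j\le\frac{10}9\cdot\frac{25}{56}\,r_l<r_l.$$

For the ballast, give $X$ the weight $(1+R\Theta)/2<2/3$ and give $Y$ the rest. Then period 1 is exactly filled, while periods 2 and 5 are slack. No surplus is needed.

*Prices.* Put $u_t=0$ in every slack period, and put

$$u_1=1,\qquad u(B_j)=\frac{2R+\gamma(\emptyset)-\gamma(Z_{k[j]})}{D}\quad\text{for }j\notin Z_k, \tag{5}$$

$$u(V_{i-1})=R-u(4ig)-\tfrac59u(V_i)\quad\text{for }i=2n,\dots,1. \tag{6}$$

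By lemma 1(c), $2R/D\le u(B_j)\le R/3$ for $j\notin Z_k$. Starting from $u(V_{2n})=0$, backward induction in (6) gives $R/9\le u(V_{i-1})\le R$. Every filled period thus has a positive price, and all prices are at most $R<M$.

*Optimality.* Equations (5) and (6) say exactly that, for each item, all plans of positive weight have the same priced cost. For the counter this cost is $s+\gamma(\emptyset)+2R$.

Consider any other plan $k'$ of the counter in the master. By lemmas 2(b) and 1(b), it makes $D+1$ units in some $B_j$ with $j\notin Z_k$. Its reduced cost is therefore at least

$$(D+1)\frac{2R}{D}-2R-n(D+1)=\frac{2R}D-n(D+1)>0.$$

Every other plan of the filler also has positive reduced cost. The two solutions are therefore optimal, and their value is at least $R(1-\Theta)>R-1$.

*Uniqueness.* Any optimal prices are complementary to the weights above. They vanish in the slack periods and satisfy (5) and (6), which determines them. Any optimal weights use only the plans selected above, need no surplus, and fill all periods of positive price. The periods $V_i$ then determine the weights of the links. The periods $B_j$ determine those of the counter, and period 1 determines those of the ballast. In particular, step 2 cannot delete any of the selected plans.

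*Pricing.* We have $\tilde u=\lambda u$. The price $\tilde u(B_l)$ is zero for $l\in Z_k$, and at least $2R/(\rho D)>1$ otherwise. Also $\tilde u_2=0$. By lemma 1, the counter's only optimal plan is plan $k$. Its reduced cost is $\gamma(Z_k)-\gamma(\emptyset)-2R<0$, so it is added.

Each link returns $X$ or $Y$, by lemma 3 and because $Y$ pays no price. The ballast also returns $X$ or $Y$. Indeed, only period 1 is priced among the first five, and no plan uses less of it than $Y$.

Finally, (2) applied to $S_2$ gives $L(\tilde u)\le K-(R+1)/\rho<0$, so the centre stays at zero. If $k+1<2^n$, lemma 2(c) shows that the new master contains all the plans required in state $k+1$. □

*Proof of theorem 1*

Section 4.3, lemma 4 and (4) prove (b) for the instance of section 4.1. It has time-invariant costs and $T=O(n^3)$. Now multiply all demands, capacities and set-up costs by $2/\eta$. This multiplies all objective values by the same factor and changes neither weights nor prices. The data become integers of size $O(R/\eta)=O(\rho^4n^9)$.

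To shorten the horizon, keep only the periods $1,\dots,5$, the periods $g,2g,\dots,(8n+2)g$, and the periods $A_1,\dots,A_{n+1},E_1,\dots,E_n$. There are $10n+8$ of them, and they include all scarce periods and all periods with demand. Let the holding cost between two consecutive remaining periods be the sum of the original holding costs between them.

The plans of the shorter instance are the original plans that avoid the removed periods, with unchanged costs. They include every plan named above, so the proof applies as it stands. □

### 4.5. THE CHOICE OF THE PENALTY

Chen and Thizy report that a well-tuned $M$ helps, provided that it is large enough to remove the surplus. One more item makes every such $M$ satisfy the hypothesis of theorem 1.

Before scaling, append two periods of capacity $2R$. Add an item with no set-up cost, holding cost $2\rho R$, and a single demand $2R+\eta/\rho$ in the last period. If $M\le\rho R$, even the master containing all plans keeps a positive surplus there.

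If $M>\rho R$, the next-to-last period is slack in every optimal solution of the master. The new item then uses only the two new periods, and no other item uses them. It adds at most $2R\eta<1$ to $v$ and to each value $L(\tilde u)$. The margin in $\operatorname{cost}(S_2)\le K-1$ absorbs this amount, and conclusion (b) is unchanged.

## 5. Comparison with subgradient optimization

Subgradient optimization starts at $u^1=0$ and sets $u^{k+1}=\max\{0,u^k+\nu_kq^k\}$. Here $q^k$ is total production minus capacity for a schedule that is optimal at $u^k$. An iteration solves the same $I$ single-item problems as an iteration of column generation.

**COROLLARY 1**

On the instances of theorem 1, subgradient optimization with $\nu_k=1/\sqrt k$ finds a lower bound of at least $(1-\varepsilon)v$ in a number of iterations polynomial in $n$, $\rho$ and $1/\varepsilon$.

*Proof*

Let $u^*$ be optimal prices. Applying (2) to $S_1$ before scaling gives $0\le K+R-\eta\|u^*\|_1$. Hence $\|u^*\|_2\le2R/\eta$. Every $\|q^k\|_2$ is at most $G$, the sum of all demands and capacities. Both bounds are polynomial in $n$ and $\rho$.

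The rest is the standard estimate [14, section 3.2]. Concavity of $L$ gives

$$\|u^{k+1}-u^*\|_2^2\le\|u^k-u^*\|_2^2-2\nu_k\bigl(v-L(u^k)\bigr)+\nu_k^2G^2.$$

Summing over $k\le N$ yields

$$v-\max_{k\le N}L(u^k)\le\frac{\|u^*\|_2^2+G^2(1+\ln N)}{2\sqrt N}.$$

Since $v\ge1$, the claim follows. □

## 6. Effect of the number of items

In this section the procedure deletes nothing and uses $\lambda=1$. A plan is determined by its production periods, and every iteration but the last adds a new plan. There are thus at most $I\cdot2^T$ iterations. For general data, only the constant in the exponent and a constant factor can be improved.

**THEOREM 2**

For all $m,n\ge1$ there is an instance with $2m+2$ items, $3n+5$ periods and rational, time-varying data with the following property. For all sufficiently large $M$, every run of $\mathrm{CG}(M,1)$ without deletion takes more than $m2^n$ iterations. Hence, for $I\ge4$ and $T\ge8$, the worst-case number of iterations lies between $\Omega(I\cdot2^{T/3})$ and $I\cdot2^T$.

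*Proof*

We use $m$ counters and let the prices of two periods start them one after another.

*The instance.* The periods are $1,2,3,4$, followed by $A_1,B_1,E_1,\dots,A_n,B_n,E_n,A_{n+1}$. There are no holding costs. Put

$$\xi_i=3^{-i},\qquad\mu_i=4^{-i},\qquad z^i=(1-\xi_i,\ \xi_i^2),\qquad h_i=D^{3i},\qquad\sigma_i=\frac{\mu_i\xi_i^2}{D^3h_i}.$$

For every item, the *fallback* is now the single lot in period 1.

A *blocker* has demand 2 in period 2 and no set-up costs. Its unit cost is $\Lambda$ in period 1 and zero in period 2.

Every other item has zero unit cost in periods 1 and 2, zero set-up cost in periods 3 and 4, and unit costs $p_3=p_4+2$. Its set-up cost in period 1 is denoted by $F$. We call one of its plans an *offer* if it avoids periods 1 and 2. These items are of two kinds.

- *Guide* $e=0,\dots,m$ has demands $a_e=(\xi_e+\xi_{e+1},1)$ in periods 3 and 4, and $p_4=1$. Its $F$ exceeds the cost of lot-for-lot by $\xi_e+\xi_{e+1}-\xi_e\xi_{e+1}$. Its set-up cost in period 2 is $F+1$.
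- *Counter* $i=1,\dots,m$ has demands $b_i=\mu_i(2\xi_i,1)$ in periods 3 and 4, followed by the demands of section 3 multiplied by $\sigma_i$. In each of the last $3n+1$ periods, its set-up cost is $\sigma_ih_is$. Its unit cost there is $h_i$ times the distance to $A_{n+1}$ in the calendar of section 3, which is equivalent to a holding cost $h_i$. We set $p_4=p_{A_1}+Dh_i$ and make the set-up in period 2 free. *Offer $k$* consists of separate lots in periods 3 and 4, followed by $\sigma_ix^{Z_k}$. Offer $2^n-1$ is the *last offer*, and $F$ exceeds its cost by $2\mu_i\xi_i$.

The capacities are $c_2=1$, $(c_3,c_4)=\sum_ib_i$ and $c(B_l)=\varepsilon3^{-l}$. All other capacities exceed the total demand, so their prices are always zero.

We choose three constants in turn.

1. Take $\Lambda$ so large that, at price $\Lambda$, any plan of a guide or counter that produces in period 2 costs more than its fallback.
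2. Consider the finitely many masters that contain all fallbacks, with the surplus variables removed. The parameter $\varepsilon$ occurs only in the objectives of their duals. Take $\varepsilon>0$ so small that every optimal dual solution is also optimal for $\varepsilon=0$. This is possible because each dual polyhedron has finitely many vertices and extreme rays.
3. Take $M$ so large that each of these masters has optimal prices below $M$. Restoring the surplus variables then creates no new optimal weights or prices.

*The first iteration.* At zero prices the guides choose lot-for-lot, and all other items choose a single lot in period 2. Exactly the periods 2, 3 and 4 are overloaded. For large $M$, the first iteration therefore adds all fallbacks.

*The prices $z^i$.* Suppose that $u_2=\Lambda$ and $(u_3,u_4)=z^i$. An optimal plan of a guide or counter is then its fallback or an offer. A best offer has separate lots for periods 3 and 4, because $p_3-p_4=2$ and $z^i\in[0,1]^2$. For a counter, the lot in period 4 covers nothing further, because $D^2>s$.

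Define the *advantage* of a plan as $F$ minus its priced cost. Lot-for-lot for guide $e$, and the last offer of counter $i'$, have the respective advantages

$$-(\xi_i-\xi_e)(\xi_i-\xi_{e+1})\qquad\text{and}\qquad\mu_{i'}\xi_i(2\xi_{i'}-\xi_i). \tag{7}$$

The first is zero for $e\in\{i-1,i\}$ and negative otherwise. The second is positive for $i'<i$, equals $D^3\sigma_ih_i$ for $i'=i$, and is at most $-3D^3\sigma_{i'}h_{i'}$ for $i'>i$.

By lemma 1, even if all periods $B_l$ are free, no offer of counter $i'$ gains more than $n(D+1)\sigma_{i'}h_{i'}$ over its last offer. This has two consequences.

(A) For $i'>i$, the only optimal plan of counter $i'$ is its fallback.

(B) For $i'<i$, an offer that produces in a period $B_l$ with $u(B_l)>h_i/D^2$ has a higher priced cost than the last offer. Indeed, it makes at least $\sigma_{i'}D$ units there, at a price above $Dh_{i'}$.

*The states.* Say that the master is in state $(i,k)$ if, besides the plans present after the first iteration, it contains exactly:

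- some offers of each counter $i'<i$, including the last;
- the offers $0,\dots,k-1$ of counter $i$.

The first iteration ends in state $(1,0)$. We show that an iteration in state $(i,k)$, with $i\le m$ and $k<2^n$, does not stop and leads to state $(i,k+1)$. A master in state $(i,2^n)$ is in state $(i+1,0)$, so this suffices.

First let $\varepsilon=0$. Split the blocker equally between its two plans. Use the last offer for the counters before $i$, and the fallback for the remaining counters. The capacity left in periods 3 and 4 is $\sum_{i'\ge i}b_{i'}$. Its second coordinate is below 1, and the ratio of its coordinates lies in $[3\xi_i/2,\,2\xi_i]$. The corresponding ratios for $a_i$ and $a_{i-1}$ are $4\xi_i/3$ and $4\xi_i$. Guides $i-1$ and $i$ can therefore fill this capacity exactly, with lot-for-lot weights strictly between 0 and 1. Put all remaining weight of the guides on their fallbacks.

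By (7), this solution is complementary to the prices $u_2=\Lambda$, $(u_3,u_4)=z^i$, completed by sufficiently large prices in the periods $B_l$. It is thus optimal for $\varepsilon=0$. By the choice of $\varepsilon$, every optimal dual solution of the actual master is complementary to it. Hence

$$u_2=\Lambda,\qquad(u_3,u_4)=z^i,\qquad\pi=F\ \text{ for counter }i. \tag{8}$$

The last offer of counter $i$ then has negative reduced cost for every optimal dual solution. Adding it would lower the master value, which therefore exceeds $v$. So the procedure does not stop.

Put $w_l=u(B_l)/h_i$. By (7) and (8), the reduced cost of offer $k'$ of counter $i$, divided by $\sigma_ih_i$, is

$$\sum_l x^{Z_{k'}}(B_l)\,w_l-\beta_{k'},\qquad\text{where }D^3\le\beta_{k'}\le D^3+n(D+1). \tag{9}$$

We prove by induction on $l$ that

$$w_l\le D^{-2}\ \text{ for }l\in Z_k,\qquad w_l\ge(D^3-1)/D\ \text{ for }l\notin Z_k. \tag{10}$$

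If $l\notin Z_k$, then (9) is non-negative for $k'=k[l]$. Lemma 2(a) and the induction hypothesis give $Dw_l\ge D^3-n(D+1)D^{-2}\ge D^3-1$.

Now let $l\in Z_k$, and suppose that $w_l>D^{-2}$. Then $B_l$ is full, and by (B) only counter $i$ uses it. Consider an offer $k'<k$ of positive weight that uses $B_l$. If $l=\max Z_{k'}$, then $k'$ is none of the numbers $k[j]$. By lemma 2(b), it has coefficient $D+1$ in (9) at some $j<l$ outside $Z_k$. Expression (9) is then at least

$$(D+1)(D^3-1)/D-D^3-n(D+1)>0,$$

which contradicts the positive weight.

Every such offer therefore also uses a later period $B_j$. Their total weight is at most $\sum_{j>l}c(B_j)/(\sigma_iD)$, so their load on $B_l$ is at most

$$\frac{D+1}{D}\sum_{j>l}c(B_j)<c(B_l).$$

This contradicts the fact that $B_l$ is full, and proves (10).

By (10) and lemma 1, the only best offer of counter $i$ is offer $k$. By (9) its reduced cost is negative, so it is better than the fallback and is added. By (A), later counters add nothing new. The guides and the blocker return plans that are already present, and earlier counters return offers. The new state is $(i,k+1)$.

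For general $I$ and $T$, take $m=\lfloor(I-2)/2\rfloor$ and $n=\lfloor(T-5)/3\rfloor$, and add items and final periods without demand. □

With $n=1$, theorem 2 shows that eight periods suffice to make the number of iterations grow linearly with the number of items.

## 7. Conclusions

The good behaviour of column generation observed in [1] does not follow from the structure of the lot-sizing problem.

- With small data and constant capacity, it can take $2^{\Omega(T)}$ iterations to come within any prescribed constant factor of the Lagrangian value. With time-invariant costs as well, it can take $2^{\Omega(T^{1/3})}$. Subgradient optimization needs only polynomially many on the same instances.
- Keeping all columns does not prevent this, and neither does Wentges smoothing with a weight bounded away from zero. Choosing well among the master's optimal prices cannot help, since those prices are unique.
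- For general data, and without deletion or smoothing, the worst case is $I\cdot2^{\Theta(T)}$.

Our proofs use exact pricing and the start from the uncapacitated plans. They do not cover other initial columns, smoothing towards an average of past prices [13], or bundle methods. Two questions also remain about the bounds themselves. Can the exponent $T^{1/3}$ be raised to $T$ for time-invariant costs? When $T$ is fixed and all columns are kept, can the number of iterations grow linearly in $I$ with polynomially bounded data?
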